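\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\G{\mathcal{G}}
\def\ii{\mathrm{i}}
\def\At{\widetilde{A}}
\newcommand{\tn}[1]{\left|#1\right|_{\mathbb{T}}}

\title{Undetectable trapdoors for inverting\\ random sinusoidal feature maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random sinusoidal features encode a data vector $x\in\R^n$ as $\exp(\ii Ax)$, where $A$ is a Gaussian matrix. For data of large norm, slightly noisy features are hard to invert under lattice assumptions, which suggests that they protect the data. Soltani and Hegde showed that sparse data can be recovered if $A$ is replaced by a structured matrix, but anyone who inspects the matrix can see the replacement.

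We show that the replacement can be invisible. Under a learning with errors (LWE) assumption, we sample a matrix that no efficient test distinguishes from a Gaussian one, together with a key. The key recovers every $s$-sparse real vector of norm at most $R$ from $\mathrm{poly}(s,\log nR)$ high-precision features in polynomial time. For quantized data and $s\ge n^{\Omega(1)}$, $O(s\log(en/s))$ features suffice, and they may carry inverse-polynomial noise. With $(1+\varepsilon)n$ features no assumption is needed. The matrix is then exponentially close to Gaussian in total variation, and the key recovers every real vector of polynomial norm under inverse-polynomial noise.
\end{abstract}

\section{Introduction}

\subsection{Setup}

Rahimi and Recht~\cite{RR} approximate the Gaussian kernel by the feature map
\begin{equation}\label{eq:map}
x\longmapsto \exp(\ii Ax)\in\mathbb{C}^m,\qquad A\sim\G_{m,n}.
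\end{equation}
Here the exponential acts entrywise, and $\G_{m,n}$ is the law of an $m\times n$ matrix with independent $\mathcal N(0,1)$ entries. Soltani and Hegde~\cite{SH} asked whether this map can be inverted efficiently on sparse vectors. They pointed out that the answer bears on whether such features keep data private.

Their solution changes the matrix. They take $A=DB$, where $B$ is a compressed sensing matrix and $D$ is a stack of diagonal blocks, and they first estimate $Bx$ and then $x$. This matrix is rank deficient and its rows are not Gaussian. A data owner who is handed it can see that it is not a sample of $\G_{m,n}$. For a true sample of $\G_{m,n}$, inversion from noisy features was later shown to be as hard as lattice problems~\cite{BRST,SZB,GVV}.

These results suggest a safeguard: examine the matrix, and release features only if it looks Gaussian. We ask whether the safeguard works. Can the party who draws $A$ retain the ability to invert \eqref{eq:map}, while $A$ passes every test?

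\subsection{Contributions}

We show that it can. We give three polynomial-time samplers, each of which outputs a matrix $A$ and a secret key. In each case one key works for all admissible inputs and all bounded noise vectors, and the decoder runs in polynomial time.

\begin{enumerate}
\item \emph{Sparse real vectors} (Theorem~\ref{thm:real}). Assume that LWE with subexponential modulus is subexponentially hard. Then $A$ is computationally indistinguishable from $\G_{m,n}$, with $m=\mathrm{poly}(s,\log nR)$. The key recovers every $s$-sparse $x\in\R^n$ with $\|x\|_2\le R$. The nonzero entries of $x$ are arbitrary real numbers.

\item \emph{Quantized vectors} (Theorem~\ref{thm:grid}). For data on a grid of inverse-polynomial mesh, the key reveals any prescribed linear sketch $Bx$ with entries $B_{jl}\in\{0,\pm1\}$. For $s\ge n^{\Omega(1)}$ and $R\le n^{O(1)}$, this gives sparse recovery from $O(s\log(en/s))$ features with inverse-polynomial noise. Only polynomial hardness of LWE with polynomial modulus is needed.

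\item \emph{All real vectors, unconditionally} (Theorem~\ref{thm:dense}). For $m\ge(1+\varepsilon)n$, the law of $A$ is within total variation distance $m2^{-m}$ of $\G_{m,n}$. The key recovers every $x$ with $\|x\|_2\le R$ under noise $(mR)^{-O_\varepsilon(1)}$.
\end{enumerate}

Indistinguishability implies that every efficient use of these features, kernel approximation included, behaves as it does for \eqref{eq:map}. In the second and third settings, inversion without the key is LWE-hard (Proposition~\ref{prop:hard}), so the feature map is a trapdoor one-way function. The first result needs features with about $s^2\log n$ bits of precision. None of the three tolerates constant noise, as the detectable design of~\cite{SH} does.

\subsection{Techniques}

We keep the product $DB$ of~\cite{SH}, but we encrypt it in the fractional parts of a scaled Gaussian matrix $\At$. The key is a small integer matrix $W$ with $W\At\approx DB+Z$, where $Z$ is a random integer matrix. Integer combinations of phases are well defined modulo one. The key holder can therefore compute $(DB+Z)u$ modulo one, where $u$ is the rescaled data vector. If $u$ is integral, then $Z$ drops out.

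Real data are the main difficulty. If we round $u$ to a grid, then $Z$ multiplies the rounding error and destroys the signal, however fine the grid is. We let the grid depend on the data. Since $u$ has only $s$ nonzero entries, Dirichlet's theorem gives an integer $Q$, exponential in a polynomial of $s$ and $\log n$, for which $Qu$ is very close to an integer vector. The decoder must find $Q$ without knowing $u$ or its support. For this we also encrypt a block of zeros, which exposes $Z^0u$ modulo one for a random integer matrix $Z^0$. We prove that a sparse vector $v$ is nearly integral whenever $Z^0v$ is. Lattice reduction in dimension about $s\log n$ then finds $Q$.

The unconditional result reverses the roles of the matrix and the key. We put the decoding structure in the fractional part of $W$, and we choose the column space of $A$ almost orthogonal to the rows of $W$. The key then reads off how many times each phase has wrapped. We choose the column space inside a random subspace of intermediate dimension, where Poisson summation shows that it is almost exactly uniform.

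\subsection{Comparison with prior work}

After~\cite{SH}, Shah and Hegde~\cite{ShH} gave an efficient algorithm for Gaussian modulo measurements that span two periods. Prasanna, Sriram and Murthy~\cite{PSM} determined when sparse vectors are identifiable from modulo measurements. For Gaussian features of large frequency, Song, Zadik and Bruna~\cite{SZB} recover $x$ by lattice reduction. They need $m\ge n+1$ and noise exponentially small in $n$. With a key, Theorem~\ref{thm:real} removes the first requirement for sparse vectors, and Theorem~\ref{thm:dense} removes the second.

Goldwasser, Kim, Vaikuntanathan and Zamir~\cite{GKVZ} plant computationally undetectable backdoors in random Fourier features. Bogdanov, Rosen and Vafa~\cite{BRV} plant a statistically undetectable sign vector near the kernel of a Gaussian matrix. These are the closest results to ours. Their keys produce adversarial perturbations or collisions, whereas ours reconstruct the input.

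Several tools are borrowed. Encrypting a matrix so that its product with a discrete vector can be decrypted is the idea of Peikert and Waters~\cite{PW}. Digit-by-digit decoding is standard for lattice trapdoors modulo an integer~\cite{MP}. The lift from uniform residues to Gaussians is due to Gupte, Vafa and Vaikuntanathan~\cite{GVV}, and encryption with Gaussian-looking samples appears in~\cite{BCHR}. Theorem~\ref{thm:grid} combines these tools with the design of~\cite{SH}. Simultaneous approximation by lattice reduction is from~\cite{LLL}, and our use of Poisson summation follows the smoothing method of~\cite{MR}. Trapdoors for integer Gaussian matrices with unequal widths appear in~\cite{LPSS}. To our knowledge, Theorems~\ref{thm:real} and~\ref{thm:dense} give the first undetectable trapdoors that invert \eqref{eq:map} on real inputs.

\section{Mathematical model and Algorithm}

For a real vector $v$, let $\tn{v}=\max_j\mathrm{dist}(v_j,\Z)$. This quantity satisfies the triangle inequality. We write $v\equiv v'$ if $v-v'$ is an integer vector. Throughout, $n\ge2$ and $R\ge1$. Sampling and linear algebra use real arithmetic. Lattice reduction is applied only to rationals of polynomial bit length.

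The decoder observes
\begin{equation}\label{eq:model}
y=\exp(\ii Ax)+e,\qquad \|x\|_2\le R,\qquad \|e\|_\infty\le\sigma\le\tfrac12 ,
\end{equation}
where $e$ may depend on everything else. Let $\theta_j=\arg(y_j)/2\pi\in(-\frac12,\frac12]$. Since $\arcsin\sigma\le\pi\sigma/2$, there is a unique \emph{wrap vector} $\kappa\in\Z^m$ with
\begin{equation}\label{eq:wrap}
\theta+\kappa=\frac{Ax}{2\pi}+\xi,\qquad\|\xi\|_\infty\le\frac\sigma4 .
\end{equation}
Once $\kappa$ is known, $2\pi(\theta+\kappa)$ equals $Ax$ up to entrywise error $2\sigma$, and the remaining problem is linear. Each decoder has a noise threshold $\sigma_0\ge\sigma$, and its discrete steps use only the bound $\|\xi\|_\infty\le\sigma_0$. In those steps we may therefore round $\theta$ to $O(\log(1/\sigma_0))$ bits.

We use LWE in its standard short-secret form~\cite{Regev,ACPS}. Let $d\ge2$, let $P$ be a power of two, and let $\chi$ be the law on $\Z\cap[-d,d]$ with weights $e^{-\pi z^2/4d}$. The problem $\mathrm{LWE}(d,P)$ is to distinguish uniform samples in $\Z_P^{d+1}$ from samples
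\[
(v,\ \langle f,v\rangle+z \bmod P),\qquad v\text{ uniform in }\Z_P^d,\quad z\sim\chi,
\]
that share one secret $f\sim\chi^d$. No polynomial-time algorithm is known when $P\le2^{d^\gamma}$, for any fixed $\gamma<1$.

\subsection{Hiding a linear sketch}\label{sec:hide}

Fix a matrix $H\in(P^{-1}\Z)^{k\times n}$ and a scale $\tau\in[\sqrt d,\sqrt{2d}]$, and put $m=d+k$. The procedure $\textsc{Hide}(H)$ has three steps.
\begin{enumerate}
\item Independently draw $F\sim\chi^{k\times d}$, $E\sim\chi^{k\times n}$, a uniform $V\in\Z_P^{d\times n}$, and a uniform $\Delta\in[0,1)^{m\times n}$. With residues taken in $\{0,\dots,P-1\}$, set
\[
V'=FV+E+PH\bmod P,\qquad U=\frac1P\left(\begin{bmatrix}V\\V'\end{bmatrix}+\Delta\right).
\]
\item \emph{Lift} each entry independently: draw $\At_{jl}$ from $(U_{jl}+\Z)\cap[-2d,2d]$, giving the point $a$ weight $e^{-a^2/2\tau^2}$.
\item Output the matrix $A=\At/\tau$ and the key $W=[\,-F\mid I_k\,]\in\Z^{k\times m}$.
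\end{enumerate}

\begin{lemma}[Undetectability]\label{lem:hide}
A test that distinguishes $A$ from $\G_{m,n}$ with advantage $\alpha$ yields, with polynomial overhead, a test for $\mathrm{LWE}(d,P)$ with $n$ samples and advantage at least $(\alpha-5mne^{-d})/k$. Unconditionally, the first $d$ rows of $A$ are within total variation distance $5dne^{-d}$ of $\G_{d,n}$.
\end{lemma}

\begin{proof}
Let $g\sim\mathcal N(0,\tau^2)$, and let $g'$ be $g$ conditioned on $|g|\le2d$. Their distance is at most $2e^{-d}$. The fractional part of $g$ has density $1+2\sum_{j\ge1}e^{-2\pi^2\tau^2j^2}\cos(2\pi jt)$, so it is within $e^{-d}$ of uniform. Hence the fractional part of $g'$ is within $3e^{-d}$ of uniform, and its lift has exactly the law of $g'$. The lift of a uniform variable is therefore within $5e^{-d}$ of $g$.

The first $d$ rows of $U$ are uniform, which proves the second claim. Each row of $V'$, together with $V$, is a known shift of $n$ LWE samples with its own secret. Replace these $k$ rows by uniform rows, one at a time. At the end $U$ is uniform and $A$ is within $5mne^{-d}$ of $\G_{m,n}$. The first claim follows by the hybrid argument.
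\end{proof}

We next record what the key computes. Each row of $W$ has $\ell_1$ norm at most $d^2+1$. By construction,
\[
W\At=M+E',\qquad M=H+Z,\qquad Z\in\Z^{k\times n},\qquad E'=(E+W\Delta)/P .
\]
The entries of $E'$ are at most $2d^2/P$ in absolute value, and those of $M$ are at most $K:=4d^3$. Put $u=x/(2\pi\tau)$, so that $Ax/2\pi=\At u$. Since $W\kappa$ is integral, \eqref{eq:wrap} gives
\begin{equation}\label{eq:dec}
t:=W\theta\equiv Mu+\zeta,\qquad\|\zeta\|_\infty\le2d^2\left(\frac{\|u\|_1}{P}+\sigma_0\right).
\end{equation}

The matrix that we hide has the block form of~\cite{SH}, with geometric blocks. For a power of two $b\ge2$ and $B\in\{0,\pm1\}^{q\times n}$, let
\[
DB=\begin{bmatrix}b^{-1}I_q\\ \vdots\\ b^{-L}I_q\end{bmatrix}B\in\R^{qL\times n}.
\]

\begin{lemma}[Reading digits]\label{lem:digits}
Let $z\in\Z^q$ with $\|z\|_\infty<b^L/2$. Given any $w$ with $\tn{w-Dz}<1/(2b)$, one can compute $z$ in polynomial time.
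\end{lemma}

\begin{proof}
Let $w^{(\ell)}$ be the $\ell$th block of $w$, and suppose that $z'=z\bmod b^{\ell-1}$ is known. The entries of $(z-z')/b^\ell$ are multiples of $1/b$. Rounding $w^{(\ell)}-z'/b^\ell$ determines them modulo one, and this gives $z\bmod b^\ell$. After $L$ steps we know $z\bmod b^L$, and hence $z$.
\end{proof}

\subsection{Finding a common denominator}\label{sec:denom}

Set $N=8sK$ and $k_0=\lceil8s\ln(nN)\rceil$. For real data we hide
\begin{equation}\label{eq:H}
H=\begin{bmatrix}0_{k_0\times n}\\DB\end{bmatrix}.
\end{equation}
Superscripts $0$ and $1$ refer to these two blocks of rows. Thus $M^0=Z^0$ is an integer matrix with entries bounded by $K$. The next lemma lets the decoder test whether $Qu$ is nearly integral by looking only at $Qt^0$.

\begin{lemma}[Testing integrality]\label{lem:test}
With probability at least $1-n^{-s}$, every $s$-sparse $v\in\R^n$ satisfies
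\[
\tn{v}\le8\tn{Z^0v}.
\]
\end{lemma}

\begin{proof}
Condition on $F,E,V,\Delta$ and the first $d$ rows of $\At$. Then $Z^0_{jl}$ equals $\At_{d+j,l}$ plus a constant, so the entries of $Z^0$ are independent and have unimodal laws on $\Z$. The three points of $U_{d+j,l}+\Z$ nearest to zero have weights in $[\frac12,1]$, because $\tau^2\ge2$. Hence no atom of such a law $\mu$ exceeds $\frac12$.

The total variation distance between a unimodal law on $\Z$ and its unit shift equals its largest atom. If $I\subset\Z$ contains no two consecutive integers, then $\mu(I)+\mu(I+1)\le1$ and $\mu(I)-\mu(I+1)\le\frac12$. Therefore $\mu(I)\le\frac34$.

Fix $v$ and an index $l$ with $\tn{v_l}\ge\frac14$. Fix all entries of a row $z$ of $Z^0$ except $z_l$. Two consecutive values of $z_l$ cannot both give $\tn{\langle z,v\rangle}<\frac18$. Consequently
\[
\Pr\left(\tn{Z^0v}<\tfrac18\right)\le(3/4)^{k_0}\le e^{-k_0/4}\le(nN)^{-2s}.
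\]
There are at most $(nN)^s$ vectors with at most $s$ nonzero entries, all in $\{0,\frac1N,\dots,\frac{N-1}N\}$. With probability at least $1-n^{-s}$, each of them with $\tn v\ge\frac14$ has $\tn{Z^0v}\ge\frac18$. Assume this event.

Let $v$ be any $s$-sparse vector with $\tn v\ge\frac14$. Round its entries to the nearest multiples of $1/N$ and reduce modulo one. This preserves $\tn v\ge\frac14$, since $4$ divides $N$. It changes $\tn{Z^0v}$ by at most $sK/(2N)=\frac1{16}$. Hence $\tn{Z^0v}\ge\frac1{16}$.

Finally, let $v$ be $s$-sparse with $\alpha=\tn v>0$. The integer $j=\lceil1/(4\alpha)\rceil$ satisfies $\frac14\le j\alpha\le\frac12$, so $\tn{jv}\ge\frac14$. It follows that $\frac1{16}\le\tn{Z^0(jv)}\le j\tn{Z^0v}\le\tn{Z^0v}/(2\alpha)$.
\end{proof}

To find a suitable $Q$, put $\epsilon=2sK/b^3$ and form the lattice
\begin{equation}\label{eq:lattice}
\mathcal L(t^0)=\left\{\left(Q\epsilon b^{-3s},\ Qt^0-p\right):\ Q\in\Z,\ p\in\Z^{k_0}\right\}\subset\R^{k_0+1}.
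\end{equation}
We use two classical facts. First, the LLL algorithm~\cite{LLL} finds in polynomial time a nonzero vector of this lattice that is at most $2^{k_0/2}$ times as long as the shortest. Second, by Dirichlet's theorem, for every $v\in\R^s$ and integer $J\ge1$ there is an integer $1\le Q\le J^s$ with $\tn{Qv}\le1/J$.

\subsection{Sparse recovery}

For $\Phi\in\R^{q\times n}$, let $\textsc{BP}(\Phi,z,\nu)$ minimize $\|x'\|_1$ subject to $\|\Phi x'-z\|_2\le\nu\sqrt q$. We ignore the arbitrarily small error of the convex solver. Let $x_{[s]}$ denote a best $s$-term approximation of $x$.

\begin{fact}[{\cite[Theorem 9.13]{FR}}]\label{fact:cs}
There are absolute constants $c_1,C$ with the following property. Let $\Phi$ have independent $\mathcal N(0,1)$ or uniform $\pm1$ entries, let $\delta\le\frac12$, and let $q\ge c_1(s\ln(en/s)+\ln(1/\delta))$. With probability at least $1-\delta$, for all $x,z,\nu$ with $\|z-\Phi x\|_\infty\le\nu$,
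\[
\|\textsc{BP}(\Phi,z,\nu)-x\|_2\le C\left(\nu+\|x-x_{[s]}\|_1/\sqrt s\right).
\]
\end{fact}

We now fix the remaining parameters:
\[
q=\lceil2c_1s\ln(en)\rceil,\quad b=2^{k_0},\quad L=3s+2+\lceil\log_bR\rceil,\quad P=b^{L+2},\quad\tau=\sqrt d,\quad\sigma_0=b^{-3s-4}.
\]
The sampler draws $B$ uniformly from $\{\pm1\}^{q\times n}$ and runs \textsc{Hide} on \eqref{eq:H}. The decoder is Algorithm~\ref{alg}, in which the subscript $[d]$ selects the first $d$ rows.

\begin{algorithm}[ht]
\caption{\textsc{Key-Sparse}}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} $y$, $A$, $B$, $\sigma$, and the key $W$
\State \textbf{Output:} $\widehat x$
\State \textbf{Stage 1: Unwrapping}
\State $\theta\gets\arg(y)/2\pi$, \quad $t\gets W\theta$
\State $Q\gets$ the coefficient $Q$ of the LLL vector of $\mathcal L(t^0)$, with the sign chosen so that $Q\ge0$
\State $z\gets$ the output of Lemma~\ref{lem:digits} on $Qt^1$
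\State $X\gets\textsc{BP}(B,z,0)$
\State $\widehat\kappa\gets$ the integer vector nearest to $\At X/Q-\theta$
\State \textbf{Stage 2: Sparse recovery}
\State $\widehat x\gets\textsc{BP}\big(A_{[d]},\,2\pi(\theta+\widehat\kappa)_{[d]},\,2\sigma\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Trapdoor for sparse real vectors]\label{thm:real}
Let $d\ge\max(q,2)$ and $\Lambda=s^2\log(nd)+\log R$. The construction has
\[
m=d+O(\Lambda),\qquad P=2^{O(\Lambda)},\qquad\sigma_0=2^{-O(s^2\log(nd))}.
\]
Distinguishing $A$ from $\G_{m,n}$ is as hard as $\mathrm{LWE}(d,P)$, in the sense of Lemma~\ref{lem:hide}. With probability at least $1-3n^{-s}-5dne^{-d}$, the following holds for every $s$-sparse $x\in\R^n$ and every $y$ satisfying \eqref{eq:model} with $\sigma\le\sigma_0$. \textsc{Key-Sparse} runs in time polynomial in $m$ and $n$, and
\[
\|\widehat x-x\|_2\le2C\sigma .
\]
\end{theorem}

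\begin{proof}
We have $k_0=O(s\log(nd))$, $q=O(k_0)$ and $m=d+k_0+qL$. These give the bounds on $m$, $P$ and $\sigma_0$. Since $b^L$ divides $P$, Lemma~\ref{lem:hide} applies. With the stated probability, Lemma~\ref{lem:test} holds, and Fact~\ref{fact:cs} holds for both $B$ and $A_{[d]}$. The rest of the proof is deterministic.

Note that $b\ge2N^2=128(sK)^2$. Since $\|u\|_1\le\sqrt sR$ and $P\ge Rb^{3s+4}$, equation \eqref{eq:dec} gives
\begin{equation}\label{eq:zeta}
\|\zeta\|_\infty\le4d^2\sqrt s\,b^{-3s-4}\le b^{-3s-3}.
\end{equation}

\emph{A good denominator exists.} Apply Dirichlet's theorem to the nonzero entries of $u$. It gives $1\le Q_*\le b^{3s}$ with $\tn{Q_*u}\le b^{-3}$. The matrix $Z^0$ is integral and $u$ is $s$-sparse, so
\[
\tn{Q_*t^0}\le sKb^{-3}+Q_*\|\zeta\|_\infty\le\epsilon .
\]
Hence $\mathcal L(t^0)$ has a nonzero vector of length at most $\epsilon\sqrt{k_0+1}$.

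\emph{The decoder finds one.} LLL returns a vector of length at most $2^{k_0/2}\epsilon\sqrt{k_0+1}\le b\epsilon<1$. Nonzero lattice vectors with $Q=0$ have length at least one. Therefore
\[
1\le Q\le b^{3s+1},\qquad\tn{Qt^0}\le b\epsilon .
\]
By \eqref{eq:zeta}, $Q\|\zeta\|_\infty\le b^{-2}\le b\epsilon$. Thus $\tn{Z^0(Qu)}\le2b\epsilon$, and Lemma~\ref{lem:test} gives $\tn{Qu}\le16b\epsilon$. Write $Qu=X_*+v$, where $X_*$ is the nearest integer vector. Both terms are supported on the support of $x$, and $\|v\|_1\le16sb\epsilon$.

\emph{The decoder finds the numerators.} Since $Z^1X_*$ is integral,
\[
Qt^1\equiv DBX_*+M^1v+Q\zeta^1 .
\]
The last two terms satisfy
\begin{equation}\label{eq:small}
\|M^1v+Q\zeta^1\|_\infty\le K\|v\|_1+b\epsilon\le17sKb\epsilon=\frac{34(sK)^2}{b^2}<\frac1{2b}.
\end{equation}
Rounding at most doubles an absolute value, so $\|BX_*\|_\infty\le2Q\|u\|_1\le2\sqrt sRb^{3s+1}<b^L/2$. Lemma~\ref{lem:digits} returns $z=BX_*$. As $X_*$ is $s$-sparse, Fact~\ref{fact:cs} gives $X=X_*$.

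\emph{The decoder unwraps.} By \eqref{eq:wrap}, $\At X/Q-\theta=\kappa-\At v/Q-\xi$. By \eqref{eq:small}, $\|\At v\|_\infty\le2d\|v\|_1\le K\|v\|_1<\frac14$. Also $\|\xi\|_\infty<\frac14$. Hence $\widehat\kappa=\kappa$, and Fact~\ref{fact:cs} for $A_{[d]}$ gives the error bound. The lattice \eqref{eq:lattice} has a basis of rationals with $O(\Lambda)$ bits each, so every step takes polynomial time.
\end{proof}

The choice of $d$ depends on the hardness assumption. Suppose that LWE with $P\le2^{d^\gamma}$ is hard for polynomial time, and that $s\ge n^{\Omega(1)}$ and $R\le n^{O(1)}$. We may then take $d=\lceil(s\log n)^{2/\gamma}\rceil$, which gives $m=O((s\log n)^{2/\gamma})$. With $\gamma$ near one, the map is compressive up to $s=n^{1/2-\varepsilon}$. If this LWE problem also resists time $2^{d^{\gamma'}}$ with advantage $2^{-d^{\gamma'}}$ for some $\gamma'>0$, then $d$ and $m$ can be $\mathrm{poly}(s,\log nR)$ for every $s$.

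For data on a known grid, the denominator is known in advance. We can then drop the zero block and the lattice reduction, and much more noise is tolerated.

\begin{theorem}[Trapdoor for quantized vectors]\label{thm:grid}
Let $B\in\{0,\pm1\}^{q\times n}$, $0<h\le1$ and $d\ge2$, and let $b\ge2$ be a power of two. Let $L$ be the least integer with $b^L>2\sqrt nR/h$, and let $P\ge8d^2b^{L+1}$ be a power of two. Put $Q=\lceil2\pi\sqrt d/h\rceil$ and $\tau=Qh/2\pi$. Then $\textsc{Hide}(DB)$ outputs a matrix with $m=d+qL$ rows that satisfies Lemma~\ref{lem:hide}. For every $x\in h\Z^n$ and every $y$ satisfying \eqref{eq:model} with
\[
\sigma\le\sigma_0=\frac{h}{64\,b\,d^3},
\]
the key yields $Bx$ exactly, in polynomial time.
\end{theorem}

\begin{proof}
We have $\sqrt d\le\tau\le\sqrt{2d}$ and $Q\le8\sqrt d/h$. The vector $X=Qu=x/h$ is integral, and $\|BX\|_\infty\le\|X\|_1<b^L/2$. By \eqref{eq:dec}, $Qt\equiv DBX+Q\zeta$, where
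\[
Q\|\zeta\|_\infty\le2d^2\left(\frac{\|X\|_1}P+Q\sigma_0\right)\le\frac1{8b}+\frac1{4b}<\frac1{2b}.
\]
Lemma~\ref{lem:digits} returns $BX=Bx/h$.
\end{proof}

For example, let $s\ge n^{\Omega(1)}$ and $R/h\le n^{O(1)}$. Take $d=s$, $b\in[n,2n)$, and a random sign matrix $B$ as in Fact~\ref{fact:cs}. Then $L=O(1)$ and $m=O(s\log(en/s))$, and both $P$ and $1/\sigma_0$ can be polynomial in $n$. The key recovers every grid vector of norm at most $R$ with error at most $C\|x-x_{[s]}\|_1/\sqrt s$. Since $B$ is arbitrary, the theorem also covers any other model that is recoverable from sign measurements $Bx$, such as low-rank matrices.

\section{An unconditional trapdoor}

In kernel methods the number of features often exceeds $n$. In that regime we need no sparsity, no grid and no hardness assumption. Let $m\ge n+2$ and $\rho=m/(m-n)$. In this section we set
\[
k=\left\lfloor\tfrac{m-n}2\right\rfloor,\qquad r=n+k,\qquad f=m-r,\qquad c=\lceil m/k\rceil,\qquad b=\lceil8\sqrt mR\rceil,
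\]
\[
\beta=\frac{b^{-c}}{8mR},\qquad\omega=\sqrt m\,(4/\beta)^{m/f},\qquad\sigma_0=\frac{b^{-c}}{8\omega m^{3/2}}.
\]
Since $c\le4\rho$ and $m/f\le2\rho$, we have $\sigma_0=(mR)^{-O(\rho^2)}$.

Partition $\{1,\dots,m\}$ into $k$ blocks of size at most $c$. Let row $j$ of $H\in\R^{k\times m}$ have the entries $b^{-1},b^{-2},\dots$ on block $j$ and zeros elsewhere. The sampler proceeds as follows.
\begin{enumerate}
\item Draw the entries of the key $W\in\R^{k\times m}$ independently. The entry $W_{jl}$ lies in $H_{jl}+\Z$, and the point $w$ has weight $e^{-w^2/2\omega^2}$.
\item Independently draw $E\sim\G_{k,r}$ and a uniformly random $G\in\R^{m\times r}$ with orthonormal columns. Put $Y=WG+\beta E$. Almost surely $\ker Y$ has dimension $n$. Compute from $Y$ a matrix $O\in\R^{r\times n}$ whose columns are an orthonormal basis of $\ker Y$.
\item Draw an independent $A_0\sim\G_{m,n}$, put $T=(A_0^\top A_0)^{1/2}$, and output $A=GOT$.
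\end{enumerate}

\begin{theorem}[Statistically undetectable trapdoor]\label{thm:dense}
The law of $A$ is within total variation distance $m2^{-m}$ of $\G_{m,n}$. With probability at least $1-3m^2e^{-m}-3e^{-m/(32\rho^2)}$, the following holds for every $x\in\R^n$ and every $y$ satisfying \eqref{eq:model} with $\sigma\le\sigma_0=(mR)^{-O(\rho^2)}$. From $y$, $A$ and $W$ one can compute, in time polynomial in $m$ and $\log R$, a vector $\widehat x$ with
\[
\|\widehat x-x\|_2\le8\rho\sigma .
\]
\end{theorem}

\begin{proof}
\emph{The law of $A$.} We show that $Y$ is almost independent of $G$. Given $G$, the rows of $Y$ are independent. If $h$ is the $j$th row of $H$, then the $j$th row of $Y$ has density at $z\in\R^r$ proportional to
\[
\sum_{w\in h+\Z^m}\exp\left(-\frac{\|w\|_2^2}{2\omega^2}-\frac{\|z-G^\top w\|_2^2}{2\beta^2}\right)\ \propto\ \varphi(z)\sum_{w\in h+\Z^m}\varphi_\Sigma(w-\mu_z).
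\]
Here we have completed the square. The function $\varphi$ is the density of $\mathcal N(0,(\omega^2+\beta^2)I_r)$, the vector $\mu_z$ is linear in $z$, and $\varphi_\Sigma$ is the centered Gaussian density with covariance $\Sigma=(\omega^{-2}I+\beta^{-2}GG^\top)^{-1}$. By Poisson summation, the last sum differs from $1$ by at most
\[
\epsilon_G=\sum_{v\in\Z^m\setminus\{0\}}e^{-2\pi^2v^\top\Sigma v},
\]
for all $h$ and $z$. The density of the row is therefore at least $(1-2\epsilon_G)\varphi$. So it is within distance $2\epsilon_G$ of $\varphi$, which does not depend on $G$.

We now bound $\mathbb E\,\epsilon_G$. Let $\Pi=I-GG^\top$. The matrix $\Sigma$ has eigenvalue $\omega^2$ on the range of $\Pi$. On the range of $G$ it has eigenvalue $\beta^2\omega^2/(\beta^2+\omega^2)\in[\beta^2/2,\omega^2/2]$. Hence
\[
2v^\top\Sigma v\ge\beta^2\|v\|_2^2+\omega^2\|\Pi v\|_2^2 .
\]
For a fixed integer vector $v\ne0$, we have $\|v\|_2\ge1$ and $\|\Pi v\|_2^2/\|v\|_2^2\sim\mathrm{Beta}(f/2,r/2)$. Since $r\ge2$,
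\[
\mathbb E\,e^{-\pi^2\omega^2\|\Pi v\|_2^2}\le\frac{\Gamma(m/2)}{\Gamma(f/2)\Gamma(r/2)}\int_0^\infty e^{-\pi^2\omega^2a}a^{f/2-1}\,da=\frac{\Gamma(m/2)}{\Gamma(r/2)}(\pi\omega)^{-f}\le\left(\frac{\sqrt m}\omega\right)^f=\left(\frac\beta4\right)^m .
\]
The last inequality uses $\Gamma(m/2)/\Gamma(r/2)\le(m/2)^{f/2}$. Moreover,
\[
\sum_{v\in\Z^m}e^{-\pi^2\beta^2\|v\|_2^2}\le\left(1+\frac1{\sqrt\pi\beta}\right)^m\le(2/\beta)^m .
\]
Multiplying the two bounds gives $\mathbb E\,\epsilon_G\le2^{-m}$.

It follows that $(G,Y)$ is within $2k2^{-m}\le m2^{-m}$ of a pair in which $Y$ is independent of $G$. For such a pair, $O$ is independent of $G$. By rotation invariance, $GO$ is then a uniformly random $m\times n$ matrix with orthonormal columns, and it is independent of $T$. The two polar factors of a Gaussian matrix have this same joint law, so $GOT\sim\G_{m,n}$. This proves the first claim.

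\emph{A good event.} The matrices $A$, $T$ and $A_0$ have the same singular values. The largest singular value of $A_0$ exceeds $\sqrt m+\sqrt n+a$ with probability at most $e^{-a^2/2}$. The same bound holds for the smallest falling below $\sqrt m-\sqrt n-a$ \cite[Theorem 9.26]{FR}. Note that $\sqrt m-\sqrt n\ge\sqrt m/(2\rho)$. Applying the upper bound to $E$ as well, we obtain
\[
\|T\|\le3\sqrt m,\qquad\|E\|\le3\sqrt m,\qquad\sigma_{\min}(A)\ge\sqrt m/(4\rho),
\]
except with probability $3e^{-m/(32\rho^2)}$. Comparing sums with integrals and using $\omega\ge4$, we also have
\[
\Pr\left(|W_{jl}|>2\omega\sqrt m\right)\le e^{-m}\,\frac{\sum_we^{-w^2/4\omega^2}}{\sum_we^{-w^2/2\omega^2}}\le e^{-m}\,\frac{2\sqrt\pi\,\omega+1}{\sqrt{2\pi}\,\omega-1}\le3e^{-m}.
\]
Assume the three singular value bounds, and that $|W_{jl}|\le2\omega\sqrt m$ for all $j,l$.

\emph{Decoding.} Since $YO=0$, we have $WA=-\beta EOT$, and so $\|WAx\|_\infty\le9\beta mR$. Since $W-H$ and $\kappa$ are integral, \eqref{eq:wrap} gives
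\[
-W\theta\equiv H\kappa-\frac{WAx}{2\pi}-W\xi .
\]
The two error terms together have entries of size at most
\[
\frac{9\beta mR}{2\pi}+2\omega m^{3/2}\sigma_0=\left(\frac9{16\pi}+\frac14\right)b^{-c}<\frac{b^{-c}}2 .
\]
The entries of $H\kappa$ are multiples of $b^{-c}$, so rounding $-W\theta$ gives $H\kappa$ modulo one. Next, $\|\kappa\|_\infty\le3\sqrt mR/(2\pi)+1\le b/4$. Hence $\|H\kappa\|_\infty<\frac12$, and we know $H\kappa$ itself. The balanced base-$b$ digits of its entries are the entries of $\kappa$. Finally, let $\widehat x$ be the least squares solution of $A\widehat x=2\pi(\theta+\kappa)$. Then $\|\widehat x-x\|_2\le2\sigma\sqrt m/\sigma_{\min}(A)\le8\rho\sigma$.
\end{proof}

The condition $m\ge(1+\varepsilon)n$ cannot be relaxed to $m\le n$. In that case there is a nonzero $x$ with $Ax\in2\pi\Z^m$, and the map is not injective on large balls.

The theorem also says something about honestly sampled features. Having a working key is a property of $A$ alone, so its probability changes by at most $m2^{-m}$ when we pass to $\G_{m,n}$. Thus almost every true Gaussian feature map with $m\ge(1+\varepsilon)n$ is inverted, under noise $\sigma_0$, by a polynomial-time algorithm with a polynomial-length key. Its security rests on the difficulty of finding that key, a search that has to succeed only once per matrix.

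\section{Recovery without the key}

It remains to check that the key confers a real advantage. Hardness for sparse secrets is due to Gupte, Vafa and Vaikuntanathan~\cite{GVV}. We include a short proof in our noise model, using the lossiness argument of~\cite{GKPV}.

\begin{proposition}\label{prop:hard}
Let $n^{\Omega(1)}\le s\le n/2$, let $m$, $1/\sigma$ and $\tau$ be at most polynomial in $n$, and let $\tau\ge\ln n$. Let $x=2\pi\tau X$, where $X$ is uniform among the $0/1$ vectors with $s$ ones. Let $y=\exp(\ii(Ax+\nu))$, where $\nu$ is uniform in $[-\sigma,\sigma]^m$ and $A$ is computationally indistinguishable from $\G_{m,n}$. If LWE with polynomial modulus is hard, then no polynomial-time algorithm finds $x$ from $(A,y)$ with inverse-polynomial probability.
\end{proposition}

\begin{proof}
Suppose that an algorithm succeeds with probability $\alpha\ge n^{-O(1)}$. Given $A$, the experiment can be run and its success checked efficiently. So replacing $A$ by an indistinguishable matrix changes the success probability negligibly.

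Put $d=\lfloor\sqrt s\rfloor$, and let $P$ be the least power of two above $2\pi ms(d+1)/(\sigma\alpha)$. Let $\tau A$ be the lift, without truncation, of $(VF+E+\Delta)/P$. Here $V\in\Z_P^{m\times d}$ and $\Delta\in[0,1)^{m\times n}$ are uniform, $F\sim\chi^{d\times n}$, and $E\sim\chi^{m\times n}$. A hybrid argument over the columns, as in Lemma~\ref{lem:hide}, shows that this $A$ is indistinguishable from $\G_{m,n}$. The lift contributes only $mne^{-\Omega(\tau^2)}$, which is negligible.

Now $Ax/2\pi\equiv V(FX)/P+(E+\Delta)X/P$. Deleting the last term shifts each phase by at most $2\pi s(d+1)/P$. This changes the joint law of $(X,A,y)$ by at most $\pi ms(d+1)/(\sigma P)\le\alpha/2$. After the deletion, the input depends on $X$ only through $FX$, which takes at most $(2sd+1)^d$ values. The success probability is then at most $(2sd+1)^d/\binom ns\le(2sd+1)^d2^{-s}$. This is negligible, a contradiction.
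\end{proof}

Take $\tau$ of order $\log n$ with $2\pi\tau\in h\Z$. The hard inputs then lie in $h\Z^n$ and have norm $O(\sqrt s\log n)$. For such $R$, Theorems~\ref{thm:grid} and~\ref{thm:dense} invert them with the key at an inverse-polynomial noise level where, under LWE, nobody else can.

We leave three questions open. First, Proposition~\ref{prop:hard} does not reach the precision of Theorem~\ref{thm:real}. For large $R$ and $s$ and for $m\le n/2$, we know no efficient keyless algorithm at that precision, but we have not proved that none exists. Second, we do not know whether an undetectable key can recover all sparse real vectors from $m\ll n$ features under inverse-polynomial noise. Third, our decoders use the full phase, so they do not cover the real features $\sin(Ax)$ that are also considered in~\cite{SH}.

\end{document}
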